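# On the Mixing Time of Hamiltonian Assisted Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian assisted Metropolis sampling (HAMS) combines a discretization of Langevin dynamics with an acceptance-rejection step that negates the momentum at each rejection. Song and Tan (2021) optimized its convergence rate under a standard Gaussian target, where no rejection occurs, and left general targets open. We determine the optimal mixing time of HAMS from a warm start, up to logarithmic factors. For log-concave targets in dimension $d\gtrsim\log\kappa$, with condition number $\kappa$ and a Hessian that is $M$-Lipschitz in Frobenius norm, it is
$$\min\{(1+M)^{1/2}\kappa^{3/4}d^{1/4},\ \kappa d^{1/2}\}.$$
The upper bound follows from a convergence rate that requires a Poincaré inequality but no convexity. The lower bound holds for every tuning, and a single Gaussian target already forces order $\kappa^{3/4}d^{1/4}$ iterations. The same results hold for the standard Metropolis-adjusted OBABO algorithm, for which the known lower bound was $\kappa^{1/2}d^{1/6}$.

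**Key words and phrases.** Hypocoercivity; Irreversible Markov chains; Langevin dynamics; Log-concave sampling; Minimax mixing time.

## 1 Introduction

Momentum is a standard device for speeding up Markov chain Monte Carlo. For a target density $\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$, the prototype is underdamped Langevin dynamics,
$$dx_t=u_t\,dt,\qquad du_t=-\eta u_t\,dt-\nabla U(x_t)\,dt+\sqrt{2\eta}\,dW_t .$$
It preserves $\mu\propto e^{-H}$, where $H(x,u)=U(x)+|u|^2/2$. If $\kappa^{-1}I\le\nabla^2U\le I$ and $\eta\asymp\kappa^{-1/2}$, it relaxes in time $O(\sqrt\kappa)$, compared with $O(\kappa)$ for overdamped dynamics (Cao et al., 2023).

An acceptance-rejection step removes the discretization bias, provided the momentum is negated at each rejection (Horowitz, 1991). These reversals are known to cause backtracking (Neal, 2011; Riou-Durand and Vogrinc, 2022). The question is how much of the speed-up survives them.

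HAMS (Song and Tan, 2020) is a broad class of such algorithms, using one new gradient per iteration. Song and Tan (2021) computed its acceptance rate under a univariate Gaussian target (their Proposition 4). Under $\mathcal N(0,1)$, they also found the friction giving the fastest convergence at each step size (their Proposition 5). HAMS never rejects under that target. They proposed general targets, and the effect of acceptance-rejection, for further study.

Several results for related algorithms have appeared since. Let $M$ be the Lipschitz constant of $\nabla^2U$ in Frobenius norm.

- Without a bound on $M$, the Metropolis-adjusted Langevin algorithm (MALA) has minimax warm-start mixing time $\tilde\Theta(\kappa d^{1/2})$ (Wu et al., 2022). Multi-step Hamiltonian Monte Carlo needs $\tilde O((1+M)^{2/3}\kappa d^{1/4})$ gradients under an isoperimetric inequality (Chen et al., 2023).
- For an adjusted Langevin splitting with the usual acceptance rule, Bou-Rabee and Oberdörster (2024) obtained a cold-start upper bound of order $\kappa^2d^{1/2}$ at best. For adjusted OBABO, Bou-Rabee (2026) proved the lower bound $\kappa^{1/2}d^{1/6}$ and observed numerically a growth close to $\kappa^{3/4}$.
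- A different acceptance rule carries the uniform variable over between iterations. For that rule and strongly convex $U$, Oberdörster (2026), building on Bou-Rabee (2026), proved the upper bound $\tilde O((\kappa^{1/2}+M^{1/2}\kappa^{3/4})d^{1/4})$.
- Dubail (2026) developed discrete-time hypocoercivity and applied it to gradient-free persistent Metropolis chains.

In this article we settle the warm-start problem for HAMS, up to logarithms. First, we show that the spectral radius of the HAMS transition operator equals 1 under every non-standard univariate Gaussian target (Section 3). A general theory therefore cannot be stated through a spectral gap.

Second, we bound the acceptance rate and the convergence rate under a Poincaré inequality, with explicit dependence on the tuning parameters (Section 4).

Third, we prove lower bounds for every tuning (Section 5). They lead to our main result, Proposition 4 in Section 6: the minimax mixing time is, up to logarithms,
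$$T_*=\min\{(1+M)^{1/2}\kappa^{3/4}d^{1/4},\ \kappa d^{1/2}\}.\tag{1}$$

The rate (1) describes these algorithms and is not an oracle lower bound. For example, the proximal sampler of Chen et al. (2026) uses $\tilde O(\kappa^{1/2}d^{1/4})$ gradients from a warm start.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for an $L^q$ norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product in $L^2$. Expectations refer to the stationary chain. For $z=(x,u)$, let $Sz=(x,-u)$. The mixing time $t_{\rm mix}(\varepsilon,B)$ is the first $n$ at which the chain is within $\varepsilon$ of $\mu$ in total variation, for every initial law bounded by $B\mu$.

## 2 Review of HAMS

Let $A=\begin{pmatrix}a_1&a_2\\a_2&a_3\end{pmatrix}$ satisfy $0\le A\le 2I$ and $0<a_1<2$. Given $z=(x,u)$, HAMS draws $(Z^{(1)},Z^{(2)})\sim\mathcal N(0,(2A-A^2)\otimes I)$ and proposes $z^*=(x^*,u^*)$, where
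$$\begin{aligned}x^*&=x-a_1\nabla U(x)+a_2u+Z^{(1)},\\ u^*&=(a_3-1)u-a_2\nabla U(x)+Z^{(2)}+\phi\{x^*-x-\nabla U(x^*)+\nabla U(x)\}.\end{aligned}$$
The next state $z^+=(x^+,u^+)$ is $z^*$ with probability $\alpha=\min(1,e^{-\Delta})$, and $Sz$ otherwise. Unless stated otherwise, we use the default $\phi=a_2/(2-a_1)$. Corollary 2 of Song and Tan (2021) then gives
$$\Delta=U(x^*)-U(x)+\frac{g^{\rm T}\{a_1g-2(a_2u+Z^{(1)})\}}{2(2-a_1)},\qquad g=\nabla U(x)+\nabla U(x^*).$$

We work with the parameters
$$h=\sqrt{a_1(2-a_1)},\quad b=\frac{a_1}h,\quad \rho=\frac{a_2}h,\quad \sigma=\sqrt{1-\rho^2},\quad \delta=2-a_3-\frac{a_2^2}{2-a_1}.$$
Here $h$ is a step size and $\delta$ is the friction per iteration.

**Lemma 1.** *The constraint on $A$ is equivalent to $0\le\delta\le2(1-\rho^2)$. Write $\delta=\sigma^2(1-\theta)$ with $\theta\in[-1,1]$. With independent $\zeta,\zeta'\sim\mathcal N(0,I)$, the proposal can be generated as*
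$$\begin{aligned}&v=\rho u+\sigma\zeta,&&w=\sigma u-\rho\zeta,\\&x^*=x+h\{v-b\nabla U(x)\},&&v^*=v-b\{\nabla U(x)+\nabla U(x^*)\},\\&w^*=\theta w+\sqrt{1-\theta^2}\,\zeta',&&u^*=\rho v^*+\sigma w^*,\end{aligned}\tag{2}$$
*and $\Delta=H(x^*,v^*)-H(x,v)$.*

HAMS-A corresponds to $\theta=-1$, and HAMS-B to $\delta=0$. For HAMS-$k$ with fixed $k>0$, we have $\rho^2\to1/(2k+1)$ and $\theta\to1$ as $h,\delta\to0$.

The definitions give $h=2b/(1+b^2)$. If the Hessian is bounded by $L\ge1$, rescaling $x$ makes this bound 1 and changes the relation to
$$h=\frac{2b}{1+\omega b^2},\tag{3}$$
with $\omega=1/L$. Outside Section 3, we therefore fix any $\omega\in[0,1]$ and let HAMS mean (2)–(3). The value $\omega=0$ gives the ordinary leapfrog step. A *tuning* is a triple $(b,\rho,\delta)$ with $b>0$ and $0\le\delta\le2(1-\rho^2)$. With $\beta=b/h=(1+\omega b^2)/2$, expanding the squares gives
$$\Delta=U(x^*)-U(x)-\beta(x^*-x)^{\rm T}\{\nabla U(x)+\nabla U(x^*)\}+\frac{b^2}2\{|\nabla U(x^*)|^2-|\nabla U(x)|^2\}.\tag{4}$$

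In stationarity, $x,v,w$ are independent and $v,w$ are standard Gaussian. The map $(x,v)\mapsto(x^*,-v^*)$ is a volume-preserving involution, and $(w,w^*)$ has the law of $(-w^*,-w)$. Hence the joint law, weighted by $\alpha$, is invariant under the involution that sends
$$(x,v)\mapsto(x^*,-v^*),\qquad(z,z^*,\Delta)\mapsto(Sz^*,Sz,-\Delta).\tag{5}$$
This is generalized reversibility. It implies that the transition operator $P$ satisfies $P^*=SPS$ on $L^2(\mu)$, and that $(x,x^+)$ is exchangeable.

## 3 Spectral radius under non-standard Gaussian

A spectral radius below 1 under $\mathcal N(0,1)$ does not survive any change of the variance.

**Proposition 1.** *Let $\omega=1$, $\rho\ne0$ and $\pi=\mathcal N(0,\gamma^{-1})$ with $\gamma\ne1$. Then, for every $n$, $P^n$ has norm 1 on the mean-zero functions in $L^2(\mu)$.*

The cause is the one identified for Metropolis–Hastings chains by Roberts and Tweedie (1996): in some remote regions almost all proposals are rejected. These regions have very small probability, so they do not prevent fast mixing from a warm start.

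## 4 Convergence rate under general targets

Assume that $U$ is smooth and that, for some $m\in(0,1]$, $K\in[0,1]$ and $M\in[0,\infty]$,
$$-KI\le\nabla^2U\le I,\qquad|\nabla^2U(x)-\nabla^2U(y)|\le M|x-y|,\qquad m\,{\rm Var}_\pi(\psi)\le\|\nabla\psi\|^2\tag{6}$$
for all $x,y,\psi$. Taking $M=\infty$ removes the second condition. Define
$$r(h)=\sqrt d\,h^2\min\{(1+M)h,\,1\}.$$

**Proposition 2.** *There is an absolute constant $c_0\in(0,1/16]$ with the following property. Assume (6), $b\le1$, $q\ge2$ and $q^{3/2}h^2\sqrt d\le c_0$. Then*
$$1-{\rm E}\alpha\le Cq^{3/2}r(h)+e^{-q}.$$
*Suppose also that $\rho>0$, $0<\delta\le1$, and either $\theta\ge0$ or $Mh^3\le1$. Then every bounded $f$ with $\mu(f)=0$ satisfies*
$$\|P^nf\|\le2e^{-n/(C\tau)}\|f\|+C\tau e^{-q/2}\|f\|_\infty,\qquad\tau=\frac{\{h\sqrt{m+K}+\delta+q^{3/2}r(h)\}^2}{m\rho^2h^2\delta}.\tag{7}$$

Without the term $r(h)$, and for $\rho\asymp1$, the quantity $h\tau$ has the form of the continuous-time bound of Cao et al. (2023) with friction $\delta/h$. The result covers HAMS-$k$, and HAMS-A when $Mh^3\le1$. It does not cover HAMS-B.

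For fixed $h$ and $\rho$, the best friction in (7) and the resulting value of $\tau$ are
$$\delta=h\sqrt{m+K}+q^{3/2}r(h),\qquad\tau=\frac4{m\rho^2}\Big\{\frac{\sqrt{m+K}}h+\frac{q^{3/2}r(h)}{h^2}\Big\}.\tag{8}$$
This is the counterpart for general targets of Proposition 5 of Song and Tan (2021). Optimizing over $h$ gives the following bound.

**Corollary 1.** *Let $B\ge2$ and $0<\varepsilon\le1/4$. There is a tuning, depending only on $(d,m,K,M,B,\varepsilon,\omega)$, such that under (6),*
$$t_{\rm mix}(\varepsilon,B)\le\frac Cm\min\big\{(1+M)^{1/2}(m+K)^{1/4}d^{1/4},\ d^{1/2}\big\}\log^{5/2}\frac{dB}{m\varepsilon}.$$

For comparison, Chen et al. (2023) obtain $\tilde O(m^{-1}(1+M)^{2/3}d^{1/4})$ for Hamiltonian Monte Carlo under a Cheeger inequality with constant $\sqrt m$. That inequality implies the last condition in (6), with $m/4$ in place of $m$. Corollary 1 lowers the exponent $2/3$ to $1/2$ and gains the factor $(m+K)^{1/4}$.

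## 5 Lower bounds for arbitrary tuning

Let $\mathcal U(d,\kappa,M)$ consist of the smooth $U$ with $\kappa^{-1}I\le\nabla^2U\le I$ that satisfy the second condition in (6). By the Brascamp–Lieb inequality, they satisfy (6) with $m=1/\kappa$ and $K=0$. Choose $\gamma\in\{1/4,3/4\}$ with $|\gamma-\omega|\ge1/4$, and let
$$\pi_0=\mathcal N(0,\kappa)\otimes\mathcal N(0,\gamma^{-1}I_{d-1}).$$

**Proposition 3.** *Let $\kappa\ge4$, $d\ge C\log\kappa$ and $M\in[0,\infty]$. For every tuning there is $U\in\mathcal U(d,\kappa,M)$ such that*
$$t_{\rm mix}(1/4,2)\ge c\begin{cases}\dfrac{\sqrt\kappa}h+\dfrac{\kappa\,r(h)}{h^2\log\{e+\sqrt\kappa\,r(h)/h\}},&b\le1,\\[3mm]\kappa\sqrt d/\log(\kappa d),&b>1.\end{cases}\tag{9}$$
*For $M=0$, this holds for all $d\ge3$ with the target $\pi_0$.*

For $b\le1$, the first term is the time needed to cross the widest direction without turning back. The second is the time needed when the momentum is reversed about once every $1/r(h)$ iterations. Comparison with (8) shows that the friction there is minimax optimal over $\mathcal U(d,\kappa,M)$, up to logarithms, at each step size allowed in Proposition 2.

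## 6 Minimax mixing time

**Proposition 4.** *Let $\kappa\ge4$ and $M\in[0,\infty]$, and define $T_*$ by (1).*

*(i) For every $d\ge1$, $B\ge2$ and $0<\varepsilon\le1/4$, one tuning achieves*
$$t_{\rm mix}(\varepsilon,B)\le CT_*\log^{5/2}(\kappa dB/\varepsilon)\quad\text{for all }U\in\mathcal U(d,\kappa,M).$$

*(ii) If $d\ge C\log\kappa$, then for every tuning some $U\in\mathcal U(d,\kappa,M)$ has*
$$t_{\rm mix}(1/4,2)\ge c\min\{T_*,\ \kappa\sqrt d/\log(\kappa d)\}.$$

*(iii) If $d\ge3$, every tuning has $t_{\rm mix}(1/4,2)\ge c\kappa^{3/4}d^{1/4}$ under $\pi_0$.*

Thus HAMS improves on the rate $\kappa\sqrt d$ when $1+M\ll\sqrt{\kappa d}$. Under Hessian bounds alone, it has the same minimax rate as MALA, up to logarithms.

The optimal step size solves $r(h)=h/\sqrt\kappa$, and then $r(h)=1/T_*$. Ignoring logarithms, there is about one rejection per mixing time. Tuning to a fixed acceptance rate, such as the 70% used in the experiments of Song and Tan (2021), loses a polynomial factor on ill-conditioned targets.

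**Corollary 2.** *Under $\pi_0$ with $\kappa\ge4$ and $d\ge3$, every tuning satisfies*
$$t_{\rm mix}(1/4,2)\ge c\,(1-{\rm E}\alpha)^{1/3}\kappa d^{1/3}/\log(\kappa d).$$

Finally, consider Metropolis-adjusted OBABO, which is Horowitz's algorithm with one leapfrog step. It is (2) with $\omega=\theta=0$, except that a rejection leads to $(x,-\rho v+\sigma\zeta')$.

**Corollary 3.** *Propositions 2–4 and Corollaries 1–2 hold for Metropolis-adjusted OBABO.*

Under $\pi_0$, this algorithm needs order $\kappa^{3/4}d^{1/4}$ iterations, whereas $\tilde O(\kappa^{1/2}d^{1/4})$ suffice with a persistent uniform (Oberdörster, 2026). This proves a separation between the two acceptance rules, with the exponents seen numerically by Bou-Rabee (2026).

## 7 Conclusion

Momentum reversals limit HAMS to the exponent $3/4$ in the condition number, and this exponent is attained for log-concave targets with bounded $M$. We have not determined the exact logarithmic factors. Our bounds are intended for warm starts and are not sharp from a cold start.

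# Supplementary Material

## I Technical details

### I.1 Proof of Lemma 1

We have $\det A=a_1\{2(1-\rho^2)-\delta\}$ and $\det(2I-A)=(2-a_1)\delta$, which gives the constraint. Put
$$v=(a_2u+Z^{(1)})/h,\qquad\tilde u=(a_3-1)u+Z^{(2)}+\phi hv.$$
Since $\phi=\rho b$, the proposal is
$$x^*=x+hv-hb\nabla U(x),\qquad u^*=\tilde u-\rho b\{\nabla U(x)+\nabla U(x^*)\}.\tag{S1}$$
Suppose $u\sim\mathcal N(0,I)$. The entries of $2A-A^2$ show that $u,v,\tilde u$ have identity covariance, with
$${\rm Cov}(u,v)={\rm Cov}(v,\tilde u)=\rho I,\qquad{\rm Cov}(u,\tilde u)=(1-\delta)I.\tag{S2}$$
Scheme (2) also satisfies (S1)–(S2), with $\tilde u=\rho v+\sigma w^*$. In both descriptions, $(v,\tilde u)$ is linear in $u$ plus independent Gaussian noise, so the conditional laws given $u$ agree. Finally, $\Delta=U(x^*)-U(x)-bv^{\rm T}g+b^2|g|^2/2=H(x^*,v^*)-H(x,v)$. ∎

### I.2 Proof of Proposition 1

For $U=\gamma x^2/2$, formula (4) becomes
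$$\Delta=\tfrac12b^2\gamma(\gamma-\omega)(x^{*2}-x^2),\qquad x^*=(1-hb\gamma)x+hv.\tag{S3}$$
If $\gamma>1$, let $D_R=\{|x|\le1,|u|\ge R\}$. If $\gamma<1$, let $D_R=\{|x|\ge R,|u|\le1\}$, and note that $|1-hb\gamma|<1$. In both cases $\Delta\to\infty$ in probability as $R\to\infty$, uniformly over $z\in D_R$. So the acceptance probability on $D_R$ is at most some $\varepsilon_R\to0$.

Since $SD_R=D_R$, the function $f=1_{D_R}-\mu(D_R)$ satisfies
$$\langle f,P^nf\rangle\ge\mu(D_R)\{(1-\varepsilon_R)^n-\mu(D_R)\},\qquad\|f\|^2\le\mu(D_R).$$
Let $R\to\infty$. ∎

### I.3 Proof of Proposition 2

We use a discrete version of the corrector of Dolbeault et al. (2015). Fan et al. (2026) showed that such a corrector yields sharp rates in continuous time. Exceptional sets are charged to $\|f\|_\infty$, as in weak Poincaré inequalities (Röckner and Wang, 2001).

Throughout, $p=e^{-q}$. The assumptions give $b\le h\le1$ and $0\le2\beta-1\le h^2$. For $0\le t\le h$, define
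$$x_t=x+tv-\beta t^2\nabla U(x),\qquad g_t=\nabla U(x_t),\qquad v_t=v-\beta t(g_0+g_t),$$
and $\Delta_t=H(x_t,v_t)-H(x,v)$. Each map $(x,v)\mapsto(x_t,v_t)$ is a composition of three shears, and hence a volume-preserving bijection. At $t=h$ it gives $(x^*,v^*)$.

The first lemma is related to the energy estimates of Wu et al. (2022) and Chen et al. (2023). The use of approximate invariance along the numerical path comes from the latter paper.

**Lemma S1.** *There is an absolute constant $C_1\ge1$ such that $\bar r=C_1q^{3/2}r(h)\le1/2$ and the following holds. On a set $\mathcal G$ of pairs $(x,v)$ with $\mu(\mathcal G^c)\le p$, for all $t\le h$,*
$$|\Delta_t|\le\bar r,\qquad|\dot x_t-v_t|\le1,\qquad|\dot v_t+g_t|\le\bar r/h.$$

**Proof.** *Step 1: basic bounds.* Integration by parts gives $\pi(|\nabla U|^q)\le(d+q-2)\pi(|\nabla U|^{q-2})$. So $|\nabla U|$ and $|v|$ have $L^q$ norms at most $C\sqrt{dq}$. For $R=C\sqrt{dq}$ with $C$ large, the set $\mathcal G_0=\{|v|,|g_0|\le R\}$ has probability at least $1-p/2$. On it, for $c_0$ small,
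$$|\dot x_t|,|\dot g_t|\le3R,\qquad|g_t|,|v_t|\le4R,\qquad|\dot x_t-v_t|=\beta t|g_t-g_0|\le3h^2R\le1.\tag{S4}$$

*Step 2: moments.* Call $(1+M)h\le1$ Case 1, and the opposite Case 2. Put $Y=(1+M)q^{3/2}\sqrt d$ in Case 1 and $Y=q^{3/2}\sqrt d$ in Case 2. Define
$$J(x,v)=|v^{\rm T}\nabla U|+|v^{\rm T}\nabla^2U\nabla U|+\begin{cases}|\nabla^3U[v,v,v]|+|\nabla^3U[v,v]|&\text{in Case 1},\\\big|v^{\rm T}\nabla^2Uv-|\nabla U|^2\big|\,1\{|\nabla U|\le4R\}&\text{in Case 2}.\end{cases}$$
We claim that $\|J\|_q\le CY$. By Gaussian hypercontractivity, a scalar or vector polynomial of degree $j$ in $v$ has $L^q$ norm at most $q^{j/2}$ times its $L^2$ norm. Conditioning on $x$, this handles the first two terms.

In Case 1, (6) gives $|\nabla^3U[a]|\le M|a|$ for every vector $a$. So $|\nabla^3U|^2$ and $|\nabla{\rm tr}\nabla^2U|^2$ are both at most $M^2d$. By Wick's formula, the two remaining terms have conditional second moments at most $15M^2d$ and $3M^2d$. The claim follows.

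In Case 2, $\|v^{\rm T}\nabla^2Uv-{\rm tr}\nabla^2U\|_q\le Cq\sqrt d$. Let $X={\rm tr}\nabla^2U-|\nabla U|^2$. For $|t|\le1/2$, the map $x\mapsto x+t\nabla U(x)$ is a diffeomorphism, so
$$1={\rm E}\big[e^{U(x)-U(x+t\nabla U)}\det(I+t\nabla^2U)\big]\ge{\rm E}\exp\{tX-t^2|\nabla U|^2/2-t^2d\}.$$
Taking $t=\pm1/R$ gives ${\rm E}[e^{|X|/R};|\nabla U|\le4R]\le2e^9$. Hence $X1\{|\nabla U|\le4R\}$ has $L^q$ norm at most $CqR\le CY$, proving the claim.

*Step 3: the set $\mathcal G$.* Let $T=\min\{h,\inf\{t:|\Delta_t|\ge1\}\}$. By volume preservation, ${\rm E}[J(x_s,v_s)^q;s\le T]\le e\|J\|_q^q$. By the Minkowski and Markov inequalities,
$$\mathcal G=\mathcal G_0\cap\Big\{\int_0^TJ(x_s,v_s)\,ds\le ChY\Big\}$$
has probability at least $1-p$. From now on we work on $\mathcal G$ with $t\le T$. By (S4),
$$\int_0^t(|g_s^{\rm T}\dot x_s|+|g_s^{\rm T}\dot g_s|)\,ds\le ChY.\tag{S5}$$

Put $\mathcal T=U(x_t)-U(x)-\frac12(x_t-x)^{\rm T}(g_0+g_t)$. Formula (4), with $(t,\beta t)$ in place of $(h,b)$, gives
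$$\Delta_t=2\beta\mathcal T+(1-2\beta)\int_0^tg_s^{\rm T}\dot x_s\,ds+\beta^2t^2\int_0^tg_s^{\rm T}\dot g_s\,ds=2\beta\mathcal T+O(h^3Y).$$
Apply the trapezoidal rule to the derivative of $\varphi_s=U(x_s)$, using $\ddot x_s=-2\beta g_0$. Its two remainder formulas give
$$\mathcal T=\int_0^t(t/2-s)\ddot\varphi_s\,ds-\frac{\beta t^2}2g_0^{\rm T}(g_t-g_0),\tag{S6}$$
$$\mathcal T=-\frac12\int_0^ts(t-s)\nabla^3U(x_s)[\dot x_s,\dot x_s,\dot x_s]\,ds+\beta\int_0^t\Big\{3s(t-s)-\frac{t^2}2\Big\}g_0^{\rm T}\dot g_s\,ds.\tag{S7}$$
We also have
$$\dot v_t+g_t=(1-2\beta)g_t+\beta(g_t-g_0-t\dot g_t).\tag{S8}$$

*Step 4: Case 1.* Here $\ddot g_s=\nabla^3U[\dot x_s,\dot x_s]-2\beta\nabla^2Ug_0$. Expanding $\dot x_s$ around $v_s$ and using (S4) yields
$$\int_0^t\big(|\nabla^3U[\dot x_s,\dot x_s,\dot x_s]|+|\ddot g_s|\big)ds\le ChY.$$
It follows that
$$g_0^{\rm T}\dot g_s=g_s^{\rm T}\dot g_s-(g_s-g_0)^{\rm T}\dot g_s=g_s^{\rm T}\dot g_s-s|\dot g_0|^2+O(h^2RY).$$
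The kernel in braces in (S7) is orthogonal to affine functions on $[0,t]$, so the term $s|\dot g_0|^2$ drops out. By (S5) and $h^2R\le1$, we get $|\Delta_t|\le Ch^3Y$. By (S8), $|\dot v_t+g_t|\le4h^2R+h\int_0^t|\ddot g_s|ds\le Ch^2Y$.

*Step 5: Case 2.* By (S4)–(S5), the quantities $|g_s|^2-|g_0|^2$, $|g_s-g_0|^2$ and $(2\beta-1)|g_s|^2$ are $O(Y)$. Thus $g_0^{\rm T}(g_t-g_0)=O(Y)$ and
$$\ddot\varphi_s=\dot x_s^{\rm T}\nabla^2U\dot x_s-2\beta g_0^{\rm T}g_s=v_s^{\rm T}\nabla^2Uv_s-|g_s|^2+O(Y).$$
Now (S6) gives $|\Delta_t|\le Ch^2Y$, and (S8) gives $|\dot v_t+g_t|\le ChY$.

In both cases we have the asserted bounds for $t\le T$. For $c_0$ small, $\bar r\le C_1c_0\le1/2$, so continuity forces $T=h$. ∎

On $\mathcal G$ we have $\alpha\ge1-\bar r\ge1/2$. This proves the acceptance bound in Proposition 2. Moreover, for $\varphi\ge0$,
$${\rm E}[\varphi(x_t,v_t);\mathcal G]\le2\mu(\varphi).\tag{S9}$$

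For a vector field $W(x)$, let $\nabla^*W=W^{\rm T}\nabla U-{\rm div}\,W$. Integration by parts gives
$$\|\nabla^*W\|^2=\pi\big({\rm tr}\{(\nabla W)^2\}\big)+\pi(W^{\rm T}\nabla^2U\,W).\tag{S10}$$
In particular, $\|\nabla^*W\|\le\|\nabla W\|+\|W\|$.

**Lemma S2.** *For $\psi,W\in H^1(\pi)$ and $|f|\le2$,*
$$\|1_{\mathcal G}\{\psi(x^*)-\psi(x)\}\|\le Ch\|\nabla\psi\|,\tag{S11}$$
$$|\langle(P-I)f,u^{\rm T}W\rangle|\le C\|f\|\{h\|\nabla W\|+h\|\nabla^*W\|+(\delta+\bar r)\|W\|\}+C\sqrt p\,\|W\|.\tag{S12}$$

**Proof.** By density, assume that $\psi$ and $W$ are smooth with compact support. Integrating $\dot x_t^{\rm T}\nabla\psi(x_t)$ over $[0,h]$ and using (S9) gives (S11).

Let $\chi=u^{\rm T}W$. Since $P^*=SPS$, it suffices for (S12) to bound ${\rm E}[f(z)\{\chi(z^+)-\chi(z)\}]$. The set $\mathcal G^c$ contributes at most $C\sqrt p\|W\|$. Since $u=\rho v+\sigma w$, the conditional mean of $\chi(z^+)-\chi(z)$ given $(x,v,w)$ is
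$$\alpha\Big[(\rho v_t+\sigma\theta w)^{\rm T}W(x_t)\Big]_{t=0}^{h}-\alpha\sigma(1-\theta)w^{\rm T}W(x)-2(1-\alpha)u^{\rm T}W(x).\tag{S13}$$

On $\mathcal G$, the third term has norm at most $2\bar r\|W\|$. In the second term, replacing $\alpha1_{\mathcal G}$ by 1 costs $C(\bar r\|f\|+\sqrt p)\|W\|$. What remains contributes $-\delta\langle f,\chi\rangle$, because ${\rm E}(w\mid z)=\sigma u$.

The derivative of the bracket in the first term is
$$\rho\{v_t^{\rm T}(\nabla W)v_t-{\rm div}\,W-\nabla^*W\}+\rho v_t^{\rm T}(\nabla W)(\dot x_t-v_t)+\sigma\theta w^{\rm T}(\nabla W)\dot x_t+\rho(\dot v_t+g_t)^{\rm T}W,$$
with all fields evaluated at $x_t$. For a fixed matrix $D$, we have $\|v^{\rm T}Dv-{\rm tr}D\|\le\sqrt2|D|$ and $\|D^{\rm T}v\|=\|w^{\rm T}Dv\|=|D|$. By Lemma S1 and (S9), the derivative has norm on $\mathcal G$ at most $C\{\|\nabla W\|+\|\nabla^*W\|+\bar r\|W\|/h\}$. Integrating over $[0,h]$ completes the proof. ∎

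Let $\Pi f(x)={\rm E}\{f(x,u)\mid x\}$, $f^\perp=f-\Pi f$ and $f_j=P^jf$. Note that $\|f\|^2-\|f_1\|^2={\rm E}\{f(z^+)-f_1(z)\}^2$, and similarly for two iterations.

**Lemma S3.** *If $|f|\le1$, then $\delta\|f_2^\perp\|^2\le C(\|f\|^2-\|f_3\|^2+p)$.*

**Proof.** *The case $\theta\ge0$.* Define
$$V(x,v)={\rm E}_w{\rm Var}_{\zeta'}f\big(x,\rho v+\sigma\theta w+\sigma\sqrt{1-\theta^2}\,\zeta'\big)\in[0,1].$$
The acceptance decision does not involve $\zeta'$. Hence, by (5),
$$\|f\|^2-\|f_1\|^2\ge{\rm E}[\alpha V(x^*,v^*)]={\rm E}[\alpha V(x,-v)]\ge\{\mu(V)-p\}/2.$$
A Hermite expansion in the momentum gives $\mu(V)\ge\sigma^2(1-\theta^2)\|f^\perp\|^2\ge\delta\|f^\perp\|^2$. Apply this with $f_2$ in place of $f$.

*The case $Mh^3\le1$.* We use a two-step integration by parts of Bismut type. Put $\bar c=1-\delta$, $s=(1-\bar c^2)^{1/2}\ge\sqrt\delta$ and $\ell=h\rho/(1+\bar c)\le h$. By (S2), the proposal (S1) can be generated with
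$$\tilde u=\bar cu+s\xi,\qquad hv=\ell(u+\tilde u)+\xi^\circ,$$
where $\xi$ is standard Gaussian and $\xi^\circ$ is independent centered Gaussian noise. Make two consecutive proposals $z\to z'\to z''$ without acceptance-rejection, with noises $\xi_1,\xi_2$ in the role of $\xi$. Let $\tilde f(z)={\rm E}\{f(z'')\mid z\}$.

Fix a unit vector $a$. Put $\Sigma=\nabla^2U(x')$ and $y=(2I-hb\Sigma)^{-1}a$, so that $|y|\le1$. Differentiate in the direction $a$ for $u$, and in the direction $\eta=(\eta_1,\eta_2)$ for $(\xi_1,\xi_2)$, where
$$s\eta_1=y-(1+\bar c)a,\qquad s\eta_2=\rho^2(2y-a)-\bar c(y-a).$$
Using $hb\Sigma y=2y-a$, the successive derivatives are
$$d\tilde u=y-a,\quad dx'=\ell y,\quad du'=y-a-\rho b\ell\Sigma y,\quad d\tilde u'=\rho b\ell\Sigma y,\quad dx''=du''=0.$$
For smooth compactly supported $f$, Gaussian integration by parts in $\xi=(\xi_1,\xi_2)$ therefore gives
$$a^{\rm T}\nabla_u\tilde f(z)=-{\rm E}\{f(z'')(\eta^{\rm T}\xi-{\rm div}_\xi\eta)\mid z\}.$$

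Given $z$, the weight has mean zero and second moment at most ${\rm E}(|\eta|^2+|\nabla_\xi\eta|^2\mid z)$. Here $|\eta|^2\le C/\delta$. Also $|\nabla_{x'}y|\le hbM$ and $\nabla_{\xi_1}x'=\ell sI$, so $|\nabla_\xi\eta|\le Ch^3M\le C$. Thus $\delta|\nabla_u\tilde f|^2\le C\,{\rm Var}\{f(z'')\mid z\}$. The Gaussian Poincaré inequality in $u$ gives
$$\delta\|\tilde f^\perp\|^2\le C\,{\rm E}\,{\rm Var}\{f(z'')\mid z\}.$$
This extends to bounded $f$ by approximation in $L^2$ of the law of $z''$.

Now run HAMS with the same noises. If both proposals use pairs in $\mathcal G$, both are accepted with probability at least $1/4$. The first pair is outside $\mathcal G$ with probability at most $p$. The event that only the second is outside has probability at most $2p$, by stationarity and $\alpha\ge1/2$ on $\mathcal G$. Consequently,
$${\rm E}\,{\rm Var}\{f(z'')\mid z\}+\|\tilde f-f_2\|^2={\rm E}\{f(z'')-f_2(z)\}^2\le4(\|f\|^2-\|f_2\|^2)+12p.$$
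The last two displays prove the lemma. ∎

**Proof of (7).** Let $|f|\le1$ and $\mu(f)=0$. Put $F=\Pi f$, $G=\Pi f_1$, and
$$\Lambda=\frac{h\sqrt{m+K}+\delta+\bar r}{\sqrt m},\qquad N^2=N(f)^2=\|f\|^2-\|f_1\|^2+\|f^\perp\|^2+\|f_1^\perp\|^2+\frac p{\delta^2}.$$
Then $h\le\Lambda$, $\sqrt{p/m}\le\Lambda N$ and $\|f\|^2\le\|G\|^2+N^2$.

*Step 1: smoothing in the position.* The triangle inequality gives $\|F(x^+)-G(x)\|\le CN$. Since $\alpha\ge1/2$ on $\mathcal G$, also $\|F(x^*)-G(x)\|\le CN$. Define
$$\bar F(x)={\rm E}\{F(x^*)\mid x\},\qquad\Gamma(x)={\rm E}\{vF(x^*)\mid x\}.$$
Differentiating the Gaussian density of $x^*$ gives
$$h\nabla\bar F=(I-hb\nabla^2U)\Gamma.\tag{S14}$$
Apply the Jensen and Bessel inequalities to $F(x^*)-G(x)$, given $x$. They show that $\|\bar F-G\|$, $\|\Gamma\|$ and $h\|\nabla\bar F\|$ are at most $CN$. By (S11), $\|\bar F(x^+)-\bar F(x)\|\le CN$, and so $\|G(x^+)-G(x)\|\le CN$. By exchangeability, $\|F(x)-G(x^+)\|\le CN$. Thus $\|F-G\|\le CN$, and
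$$\|F(x^*)-F(x)\|\le CN.\tag{S15}$$

*Step 2: the corrector.* Let $\mathcal L=\nabla^*\nabla$. Smooth compactly supported functions form a core for $\mathcal L$ (Bakry et al., 2014, Section 3.2). For mean-zero $G$, (6) and (S10) therefore show that $\psi=\mathcal L^{-1}G$ satisfies
$$\|\nabla\psi\|\le m^{-1/2}\|G\|,\qquad\|\nabla^2\psi\|\le(1+K/m)^{1/2}\|G\|.$$
Define
$$W_G=(I-hb\nabla^2U)\nabla\mathcal L^{-1}G,\qquad\mathcal C(f)=\langle f,u^{\rm T}W_{\Pi f}\rangle.$$
The matrix factor is chosen to match (S14). We have $|\mathcal C(f)|\le2m^{-1/2}\|f\|^2$ and
$$\mathcal C(f_1)-\mathcal C(f)=\langle(P-I)F,u^{\rm T}W_G\rangle+\langle(P-I)f^\perp,u^{\rm T}W_G\rangle+\langle f^\perp,u^{\rm T}W_{G-F}\rangle=:I_1+I_2+I_3.$$

*Step 3: the three terms.* Since $w$ is centered and independent of $(x,v)$,
$$I_1=\rho\,{\rm E}[\alpha\{F(x^*)-F(x)\}v^{\rm T}W_G].$$
By (S15), replacing $\alpha$ by 1 costs at most $C(\bar rN+\sqrt p)\|W_G\|\le C\Lambda N\|G\|$. By (S14), the resulting expression is exactly $\rho\langle\Gamma,W_G\rangle=\rho h\langle\bar F,G\rangle$. Hence
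$$I_1\ge\rho h\|G\|^2-C\Lambda N\|f\|.$$

For $I_2$, write $W_G=\nabla\psi-hbW'$ with $W'=\nabla^2U\nabla\psi$. By (S12), $\nabla\psi$ contributes at most $C\Lambda N\|G\|$ in absolute value. For $hbW'$ there are two cases.

- If $(1+M)h>1$, then $hb\le\bar r$, and we use $\|P-I\|\le2$.
- Otherwise $h^2b(1+M)\le\bar r$, and we use (S12) with $\|\nabla W'\|+\|\nabla^*W'\|\le C\{\|\nabla^2\psi\|+(1+M)\|\nabla\psi\|\}$.

In either case $|I_2|\le C\Lambda N\|f\|$.

For $I_3$, let $\psi'=\mathcal L^{-1}(G-F)$. By (S11) and the Poincaré inequality,
$$\|\nabla\psi'\|^2=\langle\psi',(P-I)f\rangle={\rm E}[\{\psi'(x)-\psi'(x^+)\}f(z^+)]\le C\big(h\|f\|+\sqrt{p/m}\big)\|\nabla\psi'\|.$$
Thus $|I_3|\le2\|f^\perp\|\|\nabla\psi'\|\le C\Lambda N\|f\|$. Combining the three bounds with Young's inequality gives
$$\mathcal C(f_1)-\mathcal C(f)\ge\frac{\rho h}2\|f\|^2-\frac{C\Lambda^2}{\rho h}N(f)^2.\tag{S16}$$

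*Step 4: summation.* By Lemma S3, $\sum_{j=2}^{n+1}N(f_j)^2\le C\|f\|^2/\delta+Cnp/\delta^2$. We also have
$$\tau\asymp\frac{\Lambda^2}{\rho^2h^2\delta},\qquad\tau\ge\frac1\delta,\qquad\tau\ge\frac1{\rho h\sqrt m}.$$
Sum (S16) over $f_2,\dots,f_{n+1}$. Since $\|f_j\|$ is nonincreasing,
$$\|f_{n+2}\|^2\le C\tau\|f\|^2/n+C\tau^2p.$$
So for some $n_0\le C\tau$, $\|P^{n_0}f\|^2\le\|f\|^2/4+C\tau^2p$. This can be iterated because $|f_j|\le1$, and (7) follows. ∎

### I.4 Proof of Corollary 1

Let $\lambda=m+K$. The solution of $r(h)=h\sqrt\lambda$ is
$$h_*=\max\{(1+M)^{-1/2}(\lambda/d)^{1/4},\ (\lambda/d)^{1/2}\},$$
and $h_*^2\sqrt d\le2$. Take $q=C\log\{dB/(m\varepsilon)\}$ and $h=(c_0/2)^{1/2}q^{-3/4}h_*$, and let $b\le1$ solve (3). Choose $\delta$ by (8), so that $\delta\le1/2$. Choose any $\rho>0$ with $1/2\le\rho^2\le1-\delta$, so that $\theta\ge0$. Since $r(h)/h^2$ is nondecreasing,
$$\tau\le\frac{Cq^{3/2}\sqrt\lambda}{mh_*}=\frac{Cq^{3/2}}m\min\{(1+M)^{1/2}(\lambda d)^{1/4},\ d^{1/2}\}.$$
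For an initial density $f_0\le B$ relative to $\mu$, the total variation distance at time $n$ is $\frac12\|P^n(f_0\circ S-1)\|_1$. By (7), it is at most $Be^{-n/(C\tau)}+CB\tau e^{-q/2}$. If the constant in $q$ is large enough, this is at most $\varepsilon$ for $n\ge C\tau\log(B/\varepsilon)$. ∎

### I.5 Proof of Proposition 3

The next lemma bounds the motion of one coordinate by the rejections that the other coordinates cause. Its use of the Dirichlet form is in the spirit of Kipnis and Varadhan (1986).

**Lemma S4.** *Let $\pi=\mathcal N(0,\kappa)\otimes\pi'$, and let $\Delta'$ be the contribution of the last $d-1$ coordinates to $\Delta$. Let $\mathcal A$ be an event determined by those coordinates of $(x,v)$. Suppose that ${\rm P}(\mathcal A^c)\le p$ and ${\rm P}(\mathcal A,\Delta'\in I)\le|I|/\varrho$ for every interval $I$. Then $n=t_{\rm mix}(1/4,2)$, if finite, satisfies*
$$\sqrt\kappa\le Cs\min\Big\{n,\ \sqrt{\frac n\varrho\log\{e+n\min(\varrho,1)\}}+np\Big\},\qquad s^2=h^2(1+b^2/\kappa).$$

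**Proof.** Let $\ell(z)$ be the first coordinate of $x$, and let $y=\ell(z^*)-\ell(z)$. Then ${\rm E}y^2=s^2$. Start from the density $f_0=2\cdot1\{\ell>0\}$, and let $f_j=(P^*)^jf_0\in[0,2]$.

We have $\langle f_0,\ell\rangle\ge0.79\sqrt\kappa$. Also $\|f_n-1\|^2\le\|f_n-1\|_1\le1/2$, so $\langle f_n,\ell\rangle\le0.71\sqrt\kappa$. The average $f=n^{-1}\sum_{j<n}f_j$ satisfies $(I-P^*)f=(f_0-f_n)/n$. Therefore
$$\langle f,(I-P)\ell\rangle\ge c\sqrt\kappa/n,\qquad2\langle f,(I-P)f\rangle\le4/n.\tag{S17}$$

By (5),
$$2\langle f,(I-P)f\rangle={\rm E}\big[\alpha\{f(Sz^*)-f(Sz)\}^2+(1-\alpha)\{f(Sz)-f(z)\}^2\big],$$
$$\langle f,(I-P)\ell\rangle=\tfrac12{\rm E}[\alpha y\{f(Sz^*)-f(z)\}]\le{\rm E}\big[\alpha|y|\,|f(Sz^*)-f(z)|;\ \Delta\ge0\big].$$
The last expectation is at most $2s$, which gives the first bound.

For the second bound, put $\eta=\sqrt{\varrho/n}$. Given the first coordinate of $(x,v)$, the variable $y$ is fixed and $\Delta$ is a translate of $\Delta'$. So the events $\mathcal A^c$ and $\mathcal A\cap\{0\le\Delta\le\eta\}$ contribute at most $2s(p+\eta/\varrho)$.

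On the remaining event, insert $f(Sz)$ and apply the Cauchy–Schwarz inequality. Since $\alpha+\alpha^2/(1-\alpha)=1/(e^\Delta-1)$ there, the contribution is at most
$$\frac2{\sqrt n}\Big({\rm E}\Big[\frac{y^2}{e^\Delta-1};\ \mathcal A,\ \Delta>\eta\Big]\Big)^{1/2}.$$
Integrating the density bound, this expectation is at most $s^2\varrho^{-1}\log(1+1/\eta)$. Treating $\Delta>\varrho$ separately, it is also at most $s^2\varrho^{-1}\{1+\log_+(\varrho/\eta)\}$. Use the first estimate if $\varrho\ge1$ and the second otherwise. ∎

We also use the following fact, due to Rogozin and Ball (see Rudelson and Vershynin, 2015, Theorem 1.2). A sum of $j$ independent real variables, each with density at most $D$, has density at most $\sqrt2D/\sqrt j$.

**The Gaussian target.** Consider one of the last $d-1$ coordinates of $\pi_0$. By (S3), its energy error $\Delta_i$ satisfies
$$2{\rm E}\Delta_i=h^2b^4\gamma(\gamma-\omega)^2\ge h^2b^4/64.\tag{S18}$$
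In the variables $(\sqrt\gamma x,v)$, the leapfrog map is linear with determinant 1. Let its squared singular values be $\nu\ge1$ and $1/\nu$. Then $2\Delta_i=(\nu-1)\xi_1^2+(\nu^{-1}-1)\xi_2^2$, with independent standard Gaussians $\xi_1,\xi_2$. Thus $2{\rm E}\Delta_i=(\nu-1)^2/\nu$, and
$$\nu-1\ge c\max\{hb^2,h^2b^4\}.$$
For $d\ge3$, the $\chi^2_{d-1}$ density is at most $C/\sqrt d$. So Lemma S4 applies with $p=0$ and $\varrho=c\sqrt d\max\{hb^2,h^2b^4\}$.

If $b>1$, then $s^2/\varrho\le C/\sqrt d$. Hence $n\log(e+n)\ge c\kappa\sqrt d$, which proves (9) in this case.

If $b\le1$, then $b\le h\le2b$, and we may take $\varrho=c\sqrt d\,h^3$. Let $\lambda=\min\{Mh,1/4\}$, so that $r(h)\le\sqrt d\,h^2(h+4\lambda)$. Fix a large absolute constant $C_2$. If $\lambda\le C_2h$, and in particular if $M=0$, the Gaussian target gives $\varrho=c\,r(h)$.

**An oscillating target.** Suppose that $b\le1$ and $\lambda>C_2h$. Chewi et al. (2021) used trigonometric perturbations to obtain lower bounds for MALA. Following that idea, give each of the last $d-1$ coordinates the potential
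$$V(x)=x^2/4+\lambda h^2\sin(x/h).$$
Then $1/4\le V''\le3/4$ and $|V'''|\le M$, so the target belongs to $\mathcal U(d,\kappa,M)$.

For one such coordinate, put $\vartheta=x/h$ and $\vartheta^*=x^*/h$. Consider the event
$$\mathcal B_i=\{|x|\le1,\ \cos\vartheta\ge\cos0.1,\ 3.1\le\vartheta^*-\vartheta\le3.2\}.$$
The density of $x$ is bounded below on $[-1,1]$, and $\vartheta^*-\vartheta=v-bV'(x)$. Hence ${\rm P}(\mathcal B_i)\ge p_0$ for an absolute constant $p_0>0$.

Differentiate (4) with $x$ fixed, using $\beta=1/2+O(h^2)$. On $\mathcal B_i$,
$$\begin{aligned}\frac{\partial\Delta_i}{\partial x^*}&=\tfrac12\{V'(x^*)-V'(x)-(x^*-x)V''(x^*)\}+O(h^2)\\&=\frac{\lambda h}2\{\cos\vartheta^*-\cos\vartheta+(\vartheta^*-\vartheta)\sin\vartheta^*\}+O(h^2).\end{aligned}$$
The last expression in braces is at most $-1.4$. For $C_2$ large, the derivative is therefore at most $-\lambda h/2$. Given $x$, the variable $x^*$ has density at most $1/h$, and $\mathcal B_i$ restricts it to an interval. So given $\mathcal B_i$, the variable $\Delta_i$ has density at most $C/(\lambda h^2)$.

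Let $\mathcal A$ be the event that at least $p_0(d-1)/2$ of the $\mathcal B_i$ occur. By the Chernoff bound, ${\rm P}(\mathcal A^c)\le e^{-cd}$. Given which $\mathcal B_i$ occur, the $\Delta_i$ are independent. On $\mathcal A$, their sum thus has conditional density at most $C/(\lambda h^2\sqrt d)$. Lemma S4 applies with $\varrho=c\,r(h)$ and $p=e^{-cd}$.

**Completion for $b\le1$.** Here $s\le2h$, so Lemma S4 gives $n\ge c\sqrt\kappa/h$. Put $X=\sqrt\kappa\,r(h)/h\le2\sqrt{\kappa d}$. The lemma also gives at least one of
$$n\varrho\log(e+n\varrho)\ge cX^2,\qquad np\ge c\sqrt\kappa/h.$$
The first implies $n\ge c(\sqrt\kappa/h)X/\log(e+X)$. The second is impossible for the Gaussian target. For the oscillating target it implies the same bound, because $e^{cd}\ge c\sqrt{\kappa d}$ when $d\ge C\log\kappa$. This proves (9). ∎

### I.6 Proof of Proposition 4

Part (i) is Corollary 1 with $m=1/\kappa$ and $K=0$.

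For (ii), apply Proposition 3. The case $b>1$ is immediate. Let $b\le1$ and $h_*=\sqrt\kappa/T_*$. If $h\le h_*$, the first term in (9) is at least $T_*$.

Otherwise write $h=th_*$ with $t>1$. The second term in (9) equals
$$\frac{\sqrt\kappa}h\cdot\frac X{\log(e+X)},\qquad X=\sqrt{\kappa d}\,\min\{(1+M)h^2,h\}.$$
If $(1+M)h\ge1$, this is at least $c\kappa\sqrt d/\log(\kappa d)$. If $(1+M)h<1$, then $X\ge t^2$, so it is at least $T_*t/\log(e+t^2)\ge cT_*$.

Part (iii) follows from the same argument with $M=0$, since $\kappa\sqrt d/\log(\kappa d)\ge c\kappa^{3/4}d^{1/4}$. ∎

### I.7 Proof of Corollary 2

For $b>1$, use (9) directly. Let $b\le1$. The total variation distance between $\mu$ and the probability measure $e^{-\Delta}\mu$ is $1-{\rm E}\alpha$. Pinsker's inequality and the equality in (S18), applied to each coordinate, give
$$1-{\rm E}\alpha\le({\rm E}\Delta/2)^{1/2}\le C\sqrt d\,h^3.$$
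By (9) with $M=0$, $t_{\rm mix}(1/4,2)\ge c\kappa\sqrt d\,h/\log(\kappa d)$. Combining the two inequalities proves the claim. ∎

### I.8 Proof of Corollary 3

The OBABO operator is $P=OP_0O$. Here $O$ is the self-adjoint operator of the refreshment $u\mapsto\rho u+\sigma\zeta$, and $P_0$ is the HAMS operator with $\rho=1$. Thus $P^*=SPS$ still holds.

In the proof of Proposition 2, only the last term of (S13) changes. It becomes $-(1-\alpha)(u+\rho v)^{\rm T}W$, which obeys the same bound. In Corollary 1, take $\rho^2=1-\delta$.

In Lemma S4, (S17) is unchanged. Since $O\ell=\ell$ and $O$ is a contraction,
$$\langle Of,(I-P_0)\ell\rangle=\langle f,(I-P)\ell\rangle,\qquad\langle Of,(I-P_0)Of\rangle\le\langle f,(I-P)f\rangle.$$
So (S17) also holds for $P_0$ and $Of\in[0,2]$, and the rest of that proof applies to this pair. The remaining arguments are unchanged. ∎
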